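\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\textup{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\d}{\,\textup{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A square-root law for the generalized randomized\\ singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized singular value decomposition (SVD) can be applied to Hilbert--Schmidt (HS) operators by drawing its inputs from a Gaussian process, whose covariance must then have summable eigenvalues. Here, we determine what this requirement costs. We consider operators whose $k$ leading right singular functions lie in the span of the first $N$ elements of a fixed orthonormal basis. We count the samples needed, in the worst case, to bring the expected squared HS error within a factor $1+\eps\leq 2$ of the best rank $k$ squared error. For every positive definite covariance that is diagonal in the basis, with nonincreasing eigenvalues, we give a formula for this number that is correct to within five samples. For fixed $k$ and $\eps$, we deduce that the Rissanen eigenvalue sequence needs $(C_\eps+o(1))\sqrt{kN}$ samples as $N\to\infty$, with $C_\eps$ explicit. Every fixed positive definite trace-class covariance needs $(C_\eps-o(1))\sqrt{kN}$ samples for infinitely many $N$. We also find the optimal exponent and constant when the eigenvalues obey a moment condition.
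\end{abstract}

\section{Introduction}

Low-rank approximation from random samples is a basic tool in numerical linear algebra~\citep{hmt} and in operator learning~\citep{bt23}. Given a Hilbert--Schmidt (HS) operator $A$, the generalized randomized singular value decomposition (SVD) of \citet{bt22} draws $\ell$ functions from a Gaussian process (GP) with covariance $K$, applies $A$ to them, and projects $A$ onto the span of the outputs. The inputs are square-integrable only if the eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ of $K$ are summable, so some directions are necessarily explored far less than others. Guided by their upper bound on the error, Boull\'e and Townsend recommend eigenvalues that decay as slowly as possible. They single out the sequence $R_j$ that \citet{rissanen} introduced for coding the integers, and the sequence $R_j/j$ when one requires $\sum_j j\lambda_j<\infty$.

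An upper bound cannot tell us whether these choices are optimal, or how much a better covariance could gain. In this paper, we fix an orthonormal basis and suppose that the $k$ leading right singular functions of $A$ lie in the span of its first $N$ elements. Nothing is assumed about the singular values or the other singular functions. Let $s_K(N)$ be the least number of samples that guarantees an expected squared HS error of at most $1+\eps$ times the best rank $k$ squared error, where $0<\eps\leq1$. We answer two questions.\\
\textbf{Question 1.} How many samples does a given covariance need? When the basis functions are the eigenfunctions of $K$, in order, we express $s_K(N)$ as a one-dimensional minimum over a function of the eigenvalues, up to five samples. Any other choice of eigenfunctions saves fewer than $2k+5$ samples.\\
\textbf{Question 2.} How well can a covariance do if it is chosen without knowing $N$? For fixed $k$ and $\eps$, we prove that
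\begin{equation}\label{eq_law}
\min_K\ \limsup_{N\to\infty}\frac{s_K(N)}{\sqrt{kN}}=C_\eps,\qquad
C_\eps^2=2\sqrt{1+\eps}\,\ln\frac{\sqrt{1+\eps}+1}{\sqrt{1+\eps}-1}-4,
\end{equation}
where $K$ ranges over the positive definite trace-class covariances. The Rissanen sequence attains the minimum.

Thus the algorithm does much better than its existing analysis suggests: used at target rank $k$, the bound of \citet{pbk} asks for a number of samples that grows faster than $N$ (see Section~\ref{sec_background}). At the same time, no design of the kernel removes the growth like $\sqrt N$.

\paragraph{Contributions.} Our results, all in the setting above, are the following.
\begin{enumerate}
\item We prove non-asymptotic upper and lower bounds on $s_K(N)$ that differ by five, for any positive summable eigenvalue sequence placed along the basis in nonincreasing order (Theorem~\ref{th_main}).
\item For fixed $k$ and $\eps$, we compute the asymptotics of $s_K(N)$ when these eigenvalues decay like $j^{-\nu}$ times a regularly varying function of $\log j$. The order is $k^{1/(\nu+1)}N^{\nu/(\nu+1)}$ (Theorem~\ref{th_regular}).
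\item We show that $R_j/j^{\nu-1}$ is asymptotically optimal, in the sense of the upper limit in~\eqref{eq_law}, among covariances with $\sum_jj^{\nu-1}\lambda_j<\infty$. For infinitely many $N$, a sample size of smaller order can miss almost all of an operator that is nearly of rank $k$ (Theorem~\ref{th_rissanen}).
\end{enumerate}

\section{Background: The randomized SVD with Gaussian process inputs}\label{sec_background}

We work in the real space $L^2(D)$. By a \emph{covariance} we mean a self-adjoint, positive definite, trace-class operator $K$, and we denote its eigenvalues by $\lambda_1\geq\lambda_2\geq\cdots>0$. Let $\Omega=[\omega_1\ \cdots\ \omega_\ell]$ consist of independent samples from $\mathcal{GP}(0,K)$ and let $P$ be the orthogonal projector onto the range of $A\Omega$. The randomized SVD returns $PA$, which it computes from $\ell$ products with $A^*$. Its error can only decrease when samples are added, and it is unaffected by multiplying $K$ by a positive constant.

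For matrices and standard Gaussian inputs, \citet{hmt} show that $\ell\geq k+1+k/\eps$ samples ensure
\begin{equation}\label{eq_goal}
\E\|A-PA\|_\HS^2\leq(1+\eps)\sum_{j>k}\sigma_j^2(A).
\end{equation}
\citet{ew} find the exact worst-case error and prove that rotation-invariant inputs are minimax optimal when the singular vectors are unrestricted. The same sample size suffices for HS operators if one can apply $A$ to white noise, which does not belong to $L^2(D)$~\citep{kpu,ldw}.

For GP inputs, the bounds of \citet{bt22,bt23} were improved by \citet[Eq.~(2.9)]{pbk}. With $\ell=k+p$, their estimate has the form
\begin{equation}\label{eq_pbk}
\E\|A-PA\|_\HS^2\leq\Big(1+\frac{k}{p-1}\tilde\beta_k+\tilde\delta_k\Big)\sum_{j>k}\sigma_j^2(A),
\end{equation}
where $\tilde\beta_k$ and $\tilde\delta_k$ depend on $A$ and $K$ but not on $p$. See \citet{dgsv} for a related analysis. Suppose that the $k$ leading right singular functions of $A$ are eigenfunctions $N-k+1,\ldots,N$ of $K$, with $N>k$, and that the rest of $A$ acts on the first eigenfunction. Then $\tilde\beta_k=\lambda_1/\lambda_N$, and~\eqref{eq_pbk} implies~\eqref{eq_goal} only if $p>k\lambda_1/(\eps\lambda_N)$. This is superlinear in $N$ for every covariance, because $N\lambda_N\to0$. We are not aware of earlier matching upper and lower bounds on the sample size for general eigenvalues, or of an optimality theorem for their decay.

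\section{Sample complexity of the generalized randomized SVD}\label{sec_main}

Fix an orthonormal basis $\{\psi_j\}$ of $L^2(D)$, such as weighted Jacobi polynomials, and let $E_N=\operatorname{span}\{\psi_1,\ldots,\psi_N\}$. We call $K$ \emph{aligned} if $K\psi_j=\lambda_j\psi_j$ for all $j$. For $N\geq k$, let $\cA_{k,N}$ be the set of HS operators on $L^2(D)$ whose $k$ leading right singular functions can be chosen in $E_N$. We define $s_K(N)$ to be the least $\ell$ for which~\eqref{eq_goal} holds for all $A\in\cA_{k,N}$, and $s_K(N)=\infty$ if there is none.

The sample complexity is governed by
\begin{equation}\label{eq_phi}
\Phi_\lambda(N)=\min_{c>0}\bigg\{\frac1c\sum_{j\in T}\frac1{\lambda_j}+\sum_{j\notin T}f(c\lambda_j)\bigg\},\qquad
f(z)=\frac{\big(\sqrt{1+z}-\sqrt{1+\eps}\,\big)_+^2}{z},
\end{equation}
where $T=\{N-k+1,\ldots,N\}$ and $x_+=\max(x,0)$. The function $f$ vanishes on $(0,\eps]$, and differentiating $\sqrt f$ shows that it then increases to $1$. The second sum therefore has finitely many nonzero terms. The minimum exists because the expression is continuous in $c$ and tends to infinity as $c\to0$ and as $c\to\infty$.

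\begin{theorem}\label{th_main}
Let $N\geq k\geq1$, let $0<\eps\leq1$, and let $K$ be a covariance.
\begin{enumerate}
\item[(a)] If $K$ is aligned and $\ell\geq k+\Phi_\lambda(N)+3$, then for every HS operator $A$ and every orthogonal projector $\Pi$ onto a $k$-dimensional subspace of $E_N$,
\[\E\|A-PA\|_\HS^2\leq(1+\eps)\|A-A\Pi\|_\HS^2.\]
\item[(b)] If $K$ is aligned, then $k+\Phi_\lambda(N)-1\leq s_K(N)<k+\Phi_\lambda(N)+4$.
\item[(c)] Whatever the eigenfunctions of $K$, we have $s_K(N)\geq\Phi_\lambda(N)-k-1$.
\end{enumerate}
\end{theorem}

One can read $1/c$ in~\eqref{eq_phi} as a variance threshold. A mode with variance far above it costs about one sample, after which it no longer interferes. The first term is the price of finding the $k$ weakest modes of $E_N$ among those that remain. In contrast, the bound~\eqref{eq_pbk} lets the strongest mode interfere with every sample. Note also that part~(a) applies to all HS operators, including those whose leading singular functions are only close to $E_N$.

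The lower bounds are not caused by the way in which the algorithm uses its samples. They remain valid if $P$ is replaced by any orthogonal projector of bounded rank computed from $\Omega$ and $A\Omega$ (see Proposition~\ref{prop_any}).

The proof of Theorem~\ref{th_main} is in Appendix~\ref{ap_main} and uses several known ideas. For the upper bound, we compare $\E[I-P]$ with a resolvent. Such a comparison was made under a stable rank assumption by \citet{dllm}, and our version starts from leave-one-out identities used by \citet{dr}. We then bound the resulting error over all $A$, which need not commute with $K$. For the lower bound, we send the leading singular values to infinity, as do \citet{wc} and \citet{ew}. Their flat tail of singular values is replaced by one that is tuned to $K$ through the convexity argument behind the scaling theorems of \citet{barthe} and \citet{forster}.

\section{Optimal covariance kernels}\label{sec_kernels}

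In this section, $k\geq1$ and $0<\eps\leq1$ are fixed, the covariance does not depend on $N$, and $N\to\infty$. The proofs are in Appendix~\ref{ap_rissanen}.

\subsection{Influence of the decay rate}

A positive measurable function $b$ is regularly varying with index $-\alpha$ if $b(tx)/b(x)\to t^{-\alpha}$ as $x\to\infty$ for each $t>0$. The convergence is then uniform for $t$ in compact subsets of $(0,\infty)$~\citep[Thm.~1.5.2]{bgt}.

\begin{theorem}\label{th_regular}
Let $K$ be an aligned covariance with $\lambda_j=j^{-\nu}b(\log_2j)$ for large $j$, where $\nu\geq1$ and $b$ is regularly varying with index $-\alpha$. Then
\[s_K(N)\sim\Big(1+\frac1\nu\Big)^{1+\frac{\alpha}{\nu+1}}(\nu k)^{\frac1{\nu+1}}(I_\nu N)^{\frac\nu{\nu+1}},\qquad I_\nu=\int_0^\infty f(x^{-\nu})\d x.\]
For $\nu=1$, this reads $s_K(N)\sim2^{(\alpha-1)/2}C_\eps\sqrt{kN}$ with $C_\eps$ as in~\eqref{eq_law}.
\end{theorem}

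Logarithmic factors in the eigenvalues thus affect only the constant. When $\nu=1$, summability forces $\alpha\geq1$, which points to $C_\eps$ as the best value. It remains to exclude irregular sequences and covariances that are not aligned.

\subsection{Optimality of the Rissanen sequence}

For $x\geq1$, define the iterated logarithms $L_0(x)=x$ and $L_{i+1}(x)=\max(1,\log_2L_i(x))$. Up to a normalizing constant, which plays no role here, the Rissanen sequence is
\[R_j=\frac1{\Lambda(j)},\qquad\Lambda(x)=\prod_{i=0}^\infty L_i(x).\]
It is summable~\citep{rissanen}, and $R_j/j^{\nu-1}$ satisfies the hypothesis of Theorem~\ref{th_regular} with $\alpha=1$ (see Lemma~\ref{lem_rissanen}).

\begin{theorem}\label{th_rissanen}
Let $\nu\geq1$ and let $K_*$ be the aligned covariance with eigenvalues $R_j/j^{\nu-1}$. Let $K$ be any covariance, aligned or not, with $\sum_jj^{\nu-1}\lambda_j<\infty$. For each integer $q\geq2$, there is an infinite set $\mathcal N$ of integers with the following properties.
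\begin{enumerate}
\item[(a)] For all $N\in\mathcal N$,
\[s_K(N)\geq\Big(1-\frac1{L_2(N)L_3(N)\cdots L_q(N)}\Big)s_{K_*}(N).\]
\item[(b)] If the algorithm uses $\ell_N=o(N^{\nu/(\nu+1)})$ samples from $\mathcal{GP}(0,K)$, then there are operators $A_N\in\cA_{k,N}$ with $\|A_N\|_\HS=1$ such that, as $N\to\infty$ in $\mathcal N$,
\[\sum_{j>k}\sigma_j^2(A_N)\to0\qquad\text{and}\qquad\E\|PA_N\|_\HS^2\to0.\]
\end{enumerate}
\end{theorem}

For $\nu=1$, the hypothesis holds for every covariance, so Theorems~\ref{th_regular} and~\ref{th_rissanen} prove~\eqref{eq_law}. Part~(b) shows that the order of the lower bound is not an effect of rare events on the expectation. The output converges to zero in probability, although $A_N$ has unit norm and is nearly of rank $k$.

\section{Examples}

\paragraph{Slowly decaying eigenvalues.} For $\eps=1$, $0.1$, and $0.01$, the constant $C_\eps$ is approximately $0.99$, $1.96$, and $2.84$. As $\eps\to0$, we have $C_\eps\sim\sqrt{2\ln(1/\eps)}$, so accuracy is cheap once $N$ is large. The eigenvalues $1/(j\log^2j)$ need asymptotically $\sqrt2$ times as many samples as the Rissanen sequence.

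\paragraph{Jacobi kernels.} To obtain a continuous Jacobi kernel of type $(2,2)$, \citet[Sec.~4.3]{bt22} impose $\sum_jj\lambda_j<\infty$. This is the case $\nu=2$ of Theorem~\ref{th_rissanen}. Their choice $R_j/j$ needs on the order of $k^{1/3}N^{2/3}$ samples, and neither the exponent nor the constant can be lowered for all large $N$. The eigenvalues $j^{-3}$ used in their experiments need on the order of $k^{1/4}N^{3/4}$ samples, whereas~\eqref{eq_pbk} asks for $kN^3/\eps$.

\paragraph{Squared-exponential kernel.} On a bounded interval, the eigenvalues of this kernel decay faster than any power, so Theorem~\ref{th_rissanen} applies with every $\nu$. For any basis, any length-scale, and any $\delta>0$, we get $s_K(N)\geq N^{1-\delta}$ for infinitely many $N$.

\paragraph{Flat eigenvalues.} Suppose that $K$ is aligned and $\lambda_{M+1}=\cdots=\lambda_N$ with $M\leq N-k$. Taking $c=\eps/\lambda_N$ in~\eqref{eq_phi} gives $s_K(N)<M+k+k/\eps+4$. With $M=0$, we see that a user who knows $N$ essentially recovers the sample size for matrices. A sequence with longer and longer plateaus does very well at the end of each plateau, which is why Theorem~\ref{th_rissanen} cannot hold for all large $N$.

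\section{Conclusions}

We have determined, to within five samples, the worst-case cost of the randomized SVD with an aligned covariance when the leading right singular functions lie in $E_N$. For a covariance fixed in advance, the best possible growth is $C_\eps\sqrt{kN}$ in the sense of~\eqref{eq_law}. Both eigenvalue sequences recommended by Boull\'e and Townsend are asymptotically optimal under their respective constraints. Our results concern the HS norm, exact arithmetic, and $\eps\leq1$. The lower bounds assume that the range is chosen from independent samples of a single GP. They do not cover subspace iteration or methods that change the covariance from one sample to the next.

\appendix

\section{Sample complexity with an arbitrary covariance}\label{ap_main}

Throughout the appendices, we write $a=\sqrt{1+\eps}$.

\subsection{The expected residual projector}

Let $\mu\in(0,\infty)^n$, and denote by $\mu^{(j)}$ the vector $\mu$ with its $j$th entry deleted. Let $g,g_1,\ldots,g_n$ be independent standard Gaussian vectors in $\R^\ell$, with $\ell\leq n$. Let $Y$ be the $n\times\ell$ matrix with rows $\sqrt{\mu_j}\,g_j^*$, let $P$ be the orthogonal projector onto its range, and set $W=Y^*Y$. We define
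\[r_j(\ell,\mu)=\E[1-P_{jj}],\qquad t(\ell,\mu)=\E\Big[\frac1{g^*W^{-1}g}\Big].\]
If $\ell<n$, then $W_j=W-\mu_jg_jg_j^*$ is almost surely invertible, and the Sherman--Morrison formula applied to $P_{jj}=\mu_jg_j^*W^{-1}g_j$ gives
\begin{equation}\label{eq_sm}
1-P_{jj}=\frac1{1+\mu_jg_j^*W_j^{-1}g_j}.
\end{equation}
We begin with a leave-one-out computation in the manner of \citet{dr}.

\begin{lemma}\label{lem_loo}
If $n\geq2$, then $t(2,\mu)=\infty$. If $3\leq\ell\leq n$, then
\begin{equation}\label{eq_t}
t(\ell,\mu)=\frac1{\ell-2}\sum_{j=1}^n\mu_jr_j(\ell-1,\mu).
\end{equation}
If $3\leq\ell<n$, then
\begin{equation}\label{eq_r}
r_j(\ell,\mu)\leq\frac{t(\ell,\mu^{(j)})}{t(\ell,\mu^{(j)})+\mu_j}\leq\frac{t(\ell,\mu)}{t(\ell,\mu)+\mu_j}.
\end{equation}
\end{lemma}

\begin{proof}
The law of $W$ is invariant under orthogonal conjugation, so $g^*W^{-1}g$ has the law of $\|g\|^2(W^{-1})_{\ell\ell}$. By the Schur complement formula, $1/(W^{-1})_{\ell\ell}$ is the squared distance from the last column of $Y$ to the span of the others. That column is independent of the others and has covariance $\diag(\mu)$, so the squared distance has mean $\sum_j\mu_jr_j(\ell-1,\mu)>0$. The first two claims follow because $\E\|g\|^{-2}$ is infinite for $\ell=2$ and equals $1/(\ell-2)$ for $\ell\geq3$.

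By~\eqref{eq_sm}, $1-P_{jj}=\xi/(\xi+\mu_j)$ with $\xi=1/(g_j^*W_j^{-1}g_j)$. This is a concave increasing function of $\xi$, and $\E\xi=t(\ell,\mu^{(j)})$. Jensen's inequality gives the first bound in~\eqref{eq_r}, and $W_j\preceq W$ gives the second.
\end{proof}

The next lemma bounds the residual projector by a resolvent. Its proof passes through ratios of the elementary symmetric polynomials $e_m$, which are familiar from volume sampling~\citep{drvw,gs}.

\begin{lemma}\label{lem_resolvent}
Let $M$ be a positive semi-definite matrix and $P$ the orthogonal projector onto the span of $\ell$ independent centered Gaussian vectors with covariance $M$. If $\ell\geq\Tr(M(I+M)^{-1})+3$, then $\E[I-P]\preceq(I+M)^{-1}$.
\end{lemma}

\begin{proof}
Both sides act as the identity on the kernel of $M$, so we may take $M=\diag(\mu)$ with $\mu\in(0,\infty)^n$ and $n\geq1$. We may also assume that $\ell<n$, since otherwise $P=I$. Changing the sign of a row of $Y$ preserves its law, so $\E P$ is diagonal. It remains to show that $r_j(\ell,\mu)\leq1/(1+\mu_j)$.

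Write $\rho_m=e_m/e_{m-1}$. We use the identities
\[e_m(\mu)=e_m(\mu^{(j)})+\mu_je_{m-1}(\mu^{(j)}),\qquad\sum_j\mu_je_{m-1}(\mu^{(j)})=me_m(\mu).\]
We claim that, for all $2\leq\ell<n$ and all $\mu\in(0,\infty)^n$,
\begin{equation}\label{eq_esp}
r_j(\ell,\mu)\leq\frac{e_{\ell-2}(\mu^{(j)})}{e_{\ell-2}(\mu)}.
\end{equation}
For $\ell=2$, the right-hand side is $1$. For $\ell\geq3$, we insert~\eqref{eq_esp} for the pair $(\ell-1,\mu^{(j)})$ into~\eqref{eq_t} and obtain $t(\ell,\mu^{(j)})\leq\rho_{\ell-2}(\mu^{(j)})$. Then~\eqref{eq_r} gives
\begin{equation}\label{eq_rho}
r_j(\ell,\mu)\leq\frac{\rho_{\ell-2}(\mu^{(j)})}{\rho_{\ell-2}(\mu^{(j)})+\mu_j}=\frac{e_{\ell-2}(\mu^{(j)})}{e_{\ell-2}(\mu)},
\end{equation}
which proves the claim by induction on $\ell$.

Now let $\ell$ be as in the statement, so that $m=\ell-2\geq2$, and put $b=\mu^{(j)}$. By the first identity, $\rho_m(b)$ lies between $\rho_m(b^{(i)})$ and $\rho_{m-1}(b^{(i)})$ for each $i$. Newton's inequalities imply $e_me_{m-2}\leq e_{m-1}^2$, and hence $\rho_m(b)\leq\rho_{m-1}(b^{(i)})$. Therefore,
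\[\sum_i\frac{b_i}{b_i+1}<\ell-3=m-1=\sum_i\frac{b_ie_{m-2}(b^{(i)})}{e_{m-1}(b)}=\sum_i\frac{b_i}{b_i+\rho_{m-1}(b^{(i)})}\leq\sum_i\frac{b_i}{b_i+\rho_m(b)}.\]
It follows that $\rho_m(b)<1$, and~\eqref{eq_rho} yields $r_j(\ell,\mu)\leq1/(1+\mu_j)$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{th_main}(a)]
If $A$ has rank at most $\ell$, then $PA=A$ almost surely. Otherwise, $A\Omega$ has rank $\ell$ almost surely. Let $A_n$ be $A$ composed on the right with the projector onto $E_n$. Then $A_n\to A$ in the HS norm, and the projector onto the range of $A_n\Omega$ converges to $P$ almost surely. By Fatou's lemma, it suffices to treat $A_n$ for large $n$. We may thus assume that $A$ is an $n\times n$ matrix of rank greater than $\ell$, that $n\geq N$, and that $K=\diag(\lambda_1,\ldots,\lambda_n)$.

We rescale $K$ so that the minimum in~\eqref{eq_phi} is attained at $c=1$. Next, we rescale $A$ so that $M=AKA^*$ satisfies $\Tr(M(I+M)^{-1})=\ell-3$. This is possible because $0<\ell-3<\operatorname{rank}A$. With $S=A^*(I+M)^{-1}A$, we have $\Tr(KS)=\ell-3$, and Lemma~\ref{lem_resolvent} gives
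\begin{equation}\label{eq_up1}
\E\|A-PA\|_\HS^2\leq\Tr S=\Tr((I+K)S)-(\ell-3).
\end{equation}

Let $X$ and $Z$ be the diagonal matrices with entries $x_j=\sqrt{1+\lambda_j}$ and $z_j=\min(x_j,a)$. Completing the square shows that
\[u^*Su=\min_{y}\big\{\|A(u-y)\|^2+y^*K^{-1}y\big\},\qquad u\in\R^n.\]
We take for $u$ the columns of $X$ and for $y$ the corresponding columns of $X-(I-\Pi)Z$. Since $z_j\leq a$, summing over the columns gives
\begin{equation}\label{eq_up2}
\Tr((I+K)S)\leq(1+\eps)\|A(I-\Pi)\|_\HS^2+J,\qquad J=\|K^{-1/2}(X-Z+\Pi Z)\|_\HS^2.
\end{equation}
By~\eqref{eq_up1} and~\eqref{eq_up2}, the proof is complete once we show that $J\leq k+\Phi_\lambda(N)$.

Set $w_i=1/\lambda_i$, so that $w_i(x_i-z_i)^2=f(\lambda_i)$, and define
\[h_i=w_i(2x_iz_i-z_i^2)=w_i+1-f(\lambda_i).\]
Expanding $J$ and using $\sum_j\Pi_{ij}^2=\Pi_{ii}$, we find that
\begin{equation}\label{eq_J}
J=\sum_if(\lambda_i)+\sum_ih_i\Pi_{ii}+\sum_{i,j}w_i(z_j^2-z_i^2)\Pi_{ij}^2.
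\end{equation}
Let $w_*$ and $h_*$ be the values of $w_i$ and $h_i$ at $i=N-k+1$. Both $w_i$ and $1-f(\lambda_i)$ are nondecreasing in $i$, so $h_i$ is nondecreasing and $|w_i-w_*|\leq|h_i-h_*|$. The array $(z_j^2-z_i^2)\Pi_{ij}^2$ is antisymmetric, so we can replace $w_i$ by $w_i-w_*$ in the last sum of~\eqref{eq_J}. As $|z_j^2-z_i^2|\leq\eps\leq1$, that sum is at most
\[\sum_i|h_i-h_*|\sum_{j\neq i}\Pi_{ij}^2=\sum_i|h_i-h_*|\,\Pi_{ii}(1-\Pi_{ii}).\]
On the other hand, $\sum_i\Pi_{ii}=k$ and $\Pi_{ii}=0$ for $i>N$, which gives
\begin{align*}
\sum_{i\in T}h_i-\sum_ih_i\Pi_{ii}&=\sum_{i\in T}(h_i-h_*)(1-\Pi_{ii})+\sum_{i\leq N-k}(h_*-h_i)\Pi_{ii}\\
&\geq\sum_i|h_i-h_*|\,\Pi_{ii}(1-\Pi_{ii}).
\end{align*}
We conclude that
\[J\leq\sum_if(\lambda_i)+\sum_{i\in T}h_i=k+\sum_{i\in T}\frac1{\lambda_i}+\sum_{i\leq n,\ i\notin T}f(\lambda_i)\leq k+\Phi_\lambda(N).\qedhere\]
\end{proof}

\subsection{The lower bound}

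To construct hard operators, we first show that the diagonal of $\E P$ can be prescribed. The argument is a version in expectation of the scaling argument of \citet{barthe}.

\begin{lemma}\label{lem_scaling}
Let $y\in(0,1)^n$ be such that $m=\sum_jy_j$ is an integer. Then there is $\mu\in(0,\infty)^n$ with $r_j(m,\mu)=1-y_j$ for all $j$.
\end{lemma}

\begin{proof}
Let $g_1,\ldots,g_n$ be independent standard Gaussian vectors in $\R^m$ and consider
\[F(\theta)=\E\ln\det\Big(\sum_je^{\theta_j}g_jg_j^*\Big)-\sum_jy_j\theta_j,\qquad\theta\in\R^n.\]
This function is finite and is unchanged when a constant is added to all the $\theta_j$. The derivative of the log-determinant with respect to $\theta_j$ is $P_{jj}\in[0,1]$, computed with $\mu_i=e^{\theta_i}$. By dominated convergence, $F$ is continuously differentiable and $\partial_jF=1-r_j(m,\mu)-y_j$.

Let $S$ index the $m$ largest entries of $\theta$, and let $\theta_*$ be the smallest of these entries. Discarding the terms with $j\notin S$ decreases the determinant. Hence, with the finite constant $C=\E\ln\det([g_1\cdots g_m])^2$,
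\[F(\theta)\geq C+\sum_{j\in S}(1-y_j)(\theta_j-\theta_*)+\sum_{j\notin S}y_j(\theta_*-\theta_j)\geq C+\delta\big(\max_j\theta_j-\min_j\theta_j\big),\]
where $\delta=\min_j\min(y_j,1-y_j)>0$. Thus $F$ attains its minimum on the hyperplane $\sum_j\theta_j=0$. This is a global minimum, so the gradient vanishes there.
\end{proof}

We call an orthonormal system $v_1,\ldots,v_k,u_1,u_2,\ldots$ \emph{decoupled} if $v_i\in E_N$ for all $i$ and $\langle\phi,K\phi'\rangle=0$ for any two distinct members $\phi,\phi'$. The coordinates of a GP sample along such a system are independent. Their variances $\kappa_i=\langle v_i,Kv_i\rangle$ and $\tau_j=\langle u_j,Ku_j\rangle$ are positive and $\tau_j\to0$. We order the $u_j$ so that $\tau_j$ is nonincreasing.

\begin{lemma}\label{lem_decoupled}
Every covariance has a decoupled system with $\kappa_i\leq\lambda_{N-k+i}$ and $\tau_j\geq\lambda_{j+2k}$.
\end{lemma}

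\begin{proof}
Let $v_1,\ldots,v_k$ be eigenfunctions of the compression of $K$ to $E_N$ for its $k$ smallest eigenvalues, in nonincreasing order, and let $V$ be their span. Let $\{u_j\}$ be an eigenbasis of the compression of $K$ to $(V+KV)^\perp$, a subspace of codimension at most $2k$. This system is decoupled, and the inequalities follow from the Courant--Fischer theorem.
\end{proof}

\begin{proposition}\label{prop_lower}
Given a decoupled system, let
\[B=\sum_{i=1}^k\frac1{\kappa_i},\qquad\Psi=\inf_{c>0}\Big\{\frac Bc+\sum_{j\geq1}f(c\tau_j)\Big\}.\]
If~\eqref{eq_goal} holds with $\ell$ samples for all finite-rank $A\in\cA_{k,N}$, then $\ell\geq k+\Psi-1$.
\end{proposition}

\begin{proof}
Assume first that $m=\ell-k+1\geq2$. We show that $m\geq3$ and $m\geq\Psi$. The first inequality says that the guarantee fails for $\ell=k+1$. It then fails for smaller $\ell$ too, so the assumption loses nothing.

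\emph{The operator.} The sum $\sum_j(1-a/\sqrt{1+c\tau_j})_+$ is continuous in $c$, vanishes for small $c$, and tends to infinity with $c$. Choose $c$ so that it equals $m$. Let $1,\ldots,n$ be the indices with $c\tau_j>\eps$, and set $r_j=a/\sqrt{1+c\tau_j}\in(0,1)$ for $j\leq n$. Then $\sum_{j\leq n}(1-r_j)=m$, and in particular $m<n$. By Lemma~\ref{lem_scaling}, there is $\mu$ with $r_j(m,\mu)=r_j$ for all $j\leq n$. Write $t=t(m,\mu)\in(0,\infty]$. For $x>0$, define
\[A_x=\sum_{i=1}^k\frac{x}{\sqrt{\kappa_i}}\,v_iv_i^*+\sum_{j=1}^n\sqrt{\frac{\mu_j}{\tau_j}}\,u_ju_j^*.\]
For large $x$, we have $A_x\in\cA_{k,N}$ and $\sum_{j>k}\sigma_j^2(A_x)=\sum_{j\leq n}\mu_j/\tau_j$.

\emph{Its error.} In the coordinates given by the $v_i$ and $u_j$, the rows of $A_x\Omega$ are $xh_i^*$ and $\sqrt{\mu_j}g_j^*$, where the $h_i$ and $g_j$ are independent standard Gaussian vectors in $\R^\ell$. The squared error is
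\[\|A_x-PA_x\|_\HS^2=\sum_{i=1}^k\frac{x^2}{\kappa_i}\|(I-P)v_i\|^2+\sum_{j=1}^n\frac{\mu_j}{\tau_j}\|(I-P)u_j\|^2.\]
Writing the distances to the range of $A_x\Omega$ as least-squares problems, we have
\begin{align*}
x^2\|(I-P)v_i\|^2&=\min_{z\in\R^\ell}\Big\{\sum_j\mu_j(g_j^*z)^2+x^2(1-h_i^*z)^2+x^2\sum_{i'\neq i}(h_{i'}^*z)^2\Big\},\\
\|(I-P)u_j\|^2&=\min_{z\in\R^\ell}\Big\{(1-\sqrt{\mu_j}g_j^*z)^2+\sum_{j'\neq j}\mu_{j'}(g_{j'}^*z)^2+x^2\sum_i(h_i^*z)^2\Big\}.
\end{align*}
The $h_i$ are almost surely linearly independent. As $x\to\infty$, each of these quadratically penalized minima therefore increases to the minimum under the linear constraints that the terms multiplied by $x^2$ vanish.

For the first limit, we condition on the $h_{i'}$ with $i'\neq i$. Their orthogonal complement has dimension $m$, and the projections of $h_i$ and the $g_j$ onto it are independent standard Gaussian vectors. Since $\min\{z^*Wz:g^*z=1\}=1/(g^*W^{-1}g)$, this limit has mean $t$. The second limit can only decrease if we drop the constraint $h_1^*z=0$. After conditioning on $h_2,\ldots,h_k$, we see that the resulting minimum has mean $r_j(m,\mu)=r_j$. Monotone convergence and~\eqref{eq_goal} now give
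\begin{equation}\label{eq_low1}
Bt\leq\sum_{j=1}^n\frac{\mu_j}{\tau_j}(a^2-r_j).
\end{equation}

\emph{Conclusion.} By~\eqref{eq_low1}, $t$ is finite, so $m\geq3$ by Lemma~\ref{lem_loo}. Inequality~\eqref{eq_r} then says that $\mu_j\leq t(1-r_j)/r_j$. We substitute this into~\eqref{eq_low1} and divide by $ct$ to obtain
\begin{equation}\label{eq_low2}
\frac Bc\leq\sum_{j=1}^n\frac{(1-r_j)(a^2-r_j)}{r_j\,c\tau_j}.
\end{equation}
With $\zeta=\sqrt{1+c\tau_j}$, we have $r_j=a/\zeta$, and the $j$th term of this sum equals
\[\frac{(\zeta-a)(a\zeta-1)}{\zeta(\zeta^2-1)}=\frac{\zeta-a}{\zeta}-\frac{(\zeta-a)^2}{\zeta^2-1}=1-r_j-f(c\tau_j).\]
Since $f(c\tau_j)=0$ for $j>n$, inequality~\eqref{eq_low2} reads $B/c+\sum_{j\geq1}f(c\tau_j)\leq m$. Hence $\Psi\leq m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}(b) and (c)]
For $A\in\cA_{k,N}$, we apply part~(a) with the projector onto its $k$ leading right singular functions. This gives $s_K(N)\leq\lceil k+\Phi_\lambda(N)+3\rceil$ for aligned $K$. For such $K$, the functions $\{\psi_j\}_{j\in T}$ and $\{\psi_j\}_{j\notin T}$ form a decoupled system with $\Psi=\Phi_\lambda(N)$, so Proposition~\ref{prop_lower} completes~(b).

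For general $K$, we use the system of Lemma~\ref{lem_decoupled}. Then $B\geq\sum_{j\in T}1/\lambda_j$. Since $f$ is nondecreasing and $0\leq f\leq1$, we also have $\sum_jf(c\tau_j)\geq\sum_{j\notin T}f(c\lambda_j)-2k$. Thus $\Psi\geq\Phi_\lambda(N)-2k$, which proves~(c).
\end{proof}

\subsection{Other ways of choosing the range}

The lower bounds above are witnessed by finite-rank operators that violate~\eqref{eq_goal}. Multiplying on the left by an orthogonal operator preserves the singular values and the class $\cA_{k,N}$. The next proposition therefore extends these bounds to other range finders.

\begin{proposition}\label{prop_any}
Consider a measurable rule that maps $\ell$ inputs and their images to an orthogonal projector of rank at most $r<\infty$. For every finite-rank $A$ and every $\delta>0$, there is an orthogonal operator $U$ such that the projector $P'$ computed from $(\Omega,UA\Omega)$ satisfies
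\[\E\|UA-P'UA\|_\HS^2\geq(1-\delta)\,\E\|A-PA\|_\HS^2.\]
\end{proposition}

\begin{proof}
We may enlarge the range of $P'$ to contain that of $UA\Omega$. Its rank is then at most $r+\ell$ and $(I-P')UA=(I-P')U(I-P)A$. Take a subspace $H$ of dimension $d>\ell$ that contains the range of $A$. Let $U$ be Haar distributed on the orthogonal group of $H$, independent of $\Omega$, and equal to the identity on $H^\perp$. Condition on $(\Omega,UA\Omega)$ and let $y\in H$ be orthogonal to the range of $A\Omega$. Then $Uy$ is uniformly distributed on the sphere of radius $\|y\|$ in a subspace of dimension at least $d-\ell$, so $\|P'Uy\|^2$ has conditional mean at most $\|y\|^2(r+\ell)/(d-\ell)$. Summing over $y=(I-P)A\psi_j$ proves the inequality on average over $U$ when $d$ is large. It therefore holds for some $U$.
\end{proof}

\section{Asymptotics and the Rissanen sequence}\label{ap_rissanen}

\begin{proof}[Proof of Theorem~\ref{th_regular}]
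By Theorem~\ref{th_main}(b), it is enough to study $\Phi_\lambda(N)$. Let $m=\lfloor N^{\nu/(\nu+1)}\rfloor$ and $\theta=(1+1/\nu)^\alpha$, and substitute $c=y/\lambda_m$ in~\eqref{eq_phi}. For $j\in T$, we have $(j/m)^\nu\sim m$ and $b(\log_2m)/b(\log_2j)\to\theta$. Moreover, $\lambda_{\lceil xm\rceil}/\lambda_m\to x^{-\nu}$ for every $x>0$. Hence, for fixed $y>0$,
\[\frac1{my}\sum_{j\in T}\frac{\lambda_m}{\lambda_j}\to\frac{k\theta}y,\qquad
\frac1m\sum_{j\notin T}f\Big(\frac{y\lambda_j}{\lambda_m}\Big)\to\int_0^\infty f(yx^{-\nu})\d x=I_\nu y^{1/\nu}.\]
The second limit follows by bounded convergence. Indeed, $0\leq f\leq1$, and if $yx_0^{-\nu}<\eps$, then all terms with $j\geq x_0m$ vanish for large $m$.

Both expressions are nonnegative and monotone in $y$, and their limits are continuous, so the convergence is locally uniform. The first limit is unbounded as $y\to0$ and the second as $y\to\infty$. By monotonicity, the minimizers thus stay in a compact subset of $(0,\infty)$. Therefore,
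\[\frac{\Phi_\lambda(N)}m\to\min_{y>0}\Big\{\frac{k\theta}y+I_\nu y^{1/\nu}\Big\}=\Big(1+\frac1\nu\Big)(\nu k\theta)^{\frac1{\nu+1}}I_\nu^{\frac\nu{\nu+1}},\]
which is the stated formula. For $\nu=1$, it equals $2^{(\alpha-1)/2}\sqrt{8I_1k}$. The substitution $\zeta=\sqrt{1+1/x}$ and an integration by parts give
\[I_1=\int_a^\infty\frac{2\zeta(\zeta-a)^2}{(\zeta^2-1)^3}\d\zeta=\int_a^\infty\frac{\zeta-a}{(\zeta^2-1)^2}\d\zeta=\frac a4\ln\frac{a+1}{a-1}-\frac12=\frac{C_\eps^2}8.\qedhere\]
\end{proof}

The proof of Theorem~\ref{th_rissanen} rests on the fact that $R_j$ stops being summable when it is multiplied by any iterated logarithm, although such a factor hardly changes between $n^{1/4}$ and $n$.

\begin{lemma}\label{lem_rissanen}
The following statements hold for each fixed integer $i\geq2$.
\begin{enumerate}
\item[(i)] $\Lambda$ is regularly varying with index $1$, $R_j=1/(j\Lambda(\log_2j))$ for $j\geq2$, and $R_{j+1}/R_j=1-\mathcal O(1/j)$.
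\item[(ii)] $\sum_jR_jL_i(j)=\infty$.
\item[(iii)] $L_i(n^{1/4})/L_i(n)=1-\mathcal O\big(1/(L_2(n)\cdots L_i(n))\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Lambda$ is continuous and piecewise smooth, with $\Lambda(x)=x$ on $[1,2]$ and $\Lambda(x)=x\Lambda(\log_2x)$ for $x\geq2$. Away from the breakpoints, $\chi(x)=x\Lambda'(x)/\Lambda(x)$ therefore satisfies $\chi(x)=1+\chi(\log_2x)/\ln x$ for $x>2$. It is bounded on $[1,e^2]$, and $\chi(x)\leq1+\chi(\log_2x)/2$ for $x\geq e^2$. Thus $\chi$ is bounded, and the recurrence shows that $\chi(x)\to1$. Integrating $\chi(x)/x$ gives~(i).

For large $x$, we have $\Lambda=L_0\cdots L_{i-1}\,\Lambda(L_i)$ and $L_i'=(\ln2)^{-i}/(L_0\cdots L_{i-1})$. The function $L_i/\Lambda$ is decreasing, and the substitution $y=L_i(x)$ gives
\[\int^\infty\frac{L_i(x)}{\Lambda(x)}\d x=(\ln2)^i\int^\infty\frac{\d y}{\Lambda(\log_2y)}=\infty,\]
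because $\Lambda(\log_2y)\leq(\log_2y)^2$ for large $y$. This proves~(ii).

Finally, $L_2(n)-L_2(n^{1/4})=2$ for large $n$. By induction and the mean value theorem, $L_i(n)-L_i(n^{1/4})=\mathcal O(1/(L_2(n)\cdots L_{i-1}(n)))$, which is~(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_rissanen}]
Let $\lambda_j^*=R_j/j^{\nu-1}$. The positive ratios $\lambda_j/(\lambda_j^*L_{q+1}(j))$ have infimum zero, since otherwise $\sum_jj^{\nu-1}\lambda_j$ would diverge by Lemma~\ref{lem_rissanen}(ii). There are therefore infinitely many $n$ at which the ratio is smaller than at all earlier indices. We let $\mathcal N$ consist of the numbers $N=n+k-1$ for all sufficiently large such $n$. Note that $T=\{n,\ldots,N\}$.

Fix such an $n$ and rescale the two covariances so that $\lambda_n=\lambda_n^*=1$. By the choice of $n$,
\begin{equation}\label{eq_record}
\lambda_j\geq\eta\lambda_j^*\geq\eta\Big(\frac nj\Big)^\nu\quad\text{for }n^{1/4}\leq j\leq n,\qquad\eta=\frac{L_{q+1}(n^{1/4})}{L_{q+1}(n)}\leq1.
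\end{equation}
Here we used that $j^\nu\lambda_j^*$ is nonincreasing, so that $\lambda_j^*\geq(n/j)^\nu$ for all $j\leq n$.

(a) Define $G(c)=k/c+\sum_{j<n}f(c\lambda_j^*)$. Since $\lambda_j\leq1$ on $T$ and $0\leq f\leq1$, inequality~\eqref{eq_record} shows that, for every $c>0$,
\[\frac1c\sum_{j\in T}\frac1{\lambda_j}+\sum_{j\notin T}f(c\lambda_j)\geq\frac kc+\sum_{j<n}f(c\eta\lambda_j^*)-n^{1/4}\geq\eta G(c\eta)-n^{1/4}.\]
We now bound $G$ from below. If $c\leq\eps$, then $f(c\lambda_j^*)=0$ for $j\geq n$. As $\sum_{j\in T}1/\lambda_j^*\leq k/\lambda_N^*$, we get $G(c)\geq\lambda_N^*\Phi_{\lambda^*}(N)$, where $\lambda_N^*=1-\mathcal O(1/n)$ by Lemma~\ref{lem_rissanen}(i). If $c>\eps$, we use that $\lambda_j^*\geq2$ for $j\leq n/2$ to get $G(c)\geq\lfloor n/2\rfloor f(2\eps)$. This exceeds $\Phi_{\lambda^*}(N)$ for large $n$, because $\Phi_{\lambda^*}(N)$ has order $n^{\nu/(\nu+1)}$ by Theorem~\ref{th_regular}. Hence,
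\[\Phi_\lambda(N)\geq\eta\big(1-\mathcal O(1/n)\big)\Phi_{\lambda^*}(N)-n^{1/4}.\]
We apply Theorem~\ref{th_main}(c) to $K$ and Theorem~\ref{th_main}(b) to $K_*$. Since $\nu/(\nu+1)\geq1/2$, Lemma~\ref{lem_rissanen}(iii) yields
\[\frac{s_K(N)}{s_{K_*}(N)}\geq\eta-\mathcal O(n^{-1/4})=1-\mathcal O\Big(\frac1{L_2(N)\cdots L_{q+1}(N)}\Big).\]
This proves~(a), as $L_{q+1}(N)\to\infty$.

(b) Adding samples can only increase $\|PA\|_\HS$, so we may assume that $\ell=\ell_N\geq n^{1/4}$. Take the decoupled system of Lemma~\ref{lem_decoupled}, for which $\kappa_i\leq\lambda_n=1$. Let $m=2\ell+2k+1$, which is at most $n$ when $n$ is large, and define $\delta>0$ by
\[\delta^2=\sum_{j=1}^{2\ell+1}\frac1{\tau_j}.\]
By~\eqref{eq_record}, $\delta^2\leq m/\lambda_m\leq m^{\nu+1}/(\eta n^\nu)\to0$. Consider the operator
\[A=\sqrt\delta\sum_{i=1}^kv_iv_i^*+\sum_{j=1}^{2\ell+1}\frac1{\sqrt{\tau_j}}\,u_ju_j^*.\]
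Once $\delta<1$, the $v_i$ are its leading singular functions. Thus $A\in\cA_{k,N}$, $\sum_{j>k}\sigma_j^2(A)=\delta^2$, and $\|A\|_\HS^2\geq k\delta$.

The rows of $A\Omega$ are $\sqrt{\delta\kappa_i}\,h_i^*$ and $g_j^*$, with $h_i$ and $g_j$ independent standard Gaussian vectors in $\R^\ell$. The matrix $W_0=\sum_jg_jg_j^*$ is an $\ell\times\ell$ Wishart matrix with $2\ell+1$ degrees of freedom, so $\E W_0^{-1}=I/\ell$. By~\eqref{eq_sm}, we have $\|Pv_i\|^2\leq\delta\kappa_ih_i^*W_0^{-1}h_i$, and hence $\E\|Pv_i\|^2\leq\delta$. It follows that $\E\|PA\|_\HS^2\leq(k+1)\delta^2$. The operator $A_N=A/\|A\|_\HS$ therefore satisfies $\sum_{j>k}\sigma_j^2(A_N)\leq\delta$ and $\E\|PA_N\|_\HS^2\leq2\delta$, which concludes the proof.
\end{proof}

\end{document}
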